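# A Short Proof of the Efficiency of Switching Control for Partially Observed Linear-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Mo showed that a partially observed linear-Gaussian system can be protected from an uncertified controller by falling back to a stabilizing one for $t$ steps whenever their inputs differ by at least $M$. Their main theorem bounds the resulting loss in linear-quadratic cost, assuming that both controllers are stable and stabilizing, that $t$ satisfies a common Lyapunov condition, and that $M$ is large enough. We prove this theorem with one Gaussian integral and one telescoping sum. Under the same stability and dwell-time assumptions, the argument gives a stronger bound, of order $\min\{1,te^{-\gamma M^2}\}$, for every $M>0$. An example shows that the supremum of our exponents $\gamma$ cannot be raised by any universal factor.

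## 1. Introduction

A controller learned from data may perform well and still lack a stability certificate. One remedy is to run this *primary* controller under a supervisor, which hands the plant to a conservative *fallback* controller when instability is suspected. Noise also raises false alarms, so the safeguard has a price even when the primary controller is stabilizing.

Lu and Mo (2022c), cited below as [LM], bound this price for dynamic output-feedback controllers. Their main result, Theorem 9, gives a loss of order $t^{1/4}\exp(-\text{constant}\cdot M^2)$, where $t$ is the dwell time and $M$ is the switching threshold. Its proof has four stages: a fourth-moment recursion, a tail bound resting on a separate theorem about sums of dependent variables, a transfer of both estimates from decision times to all times, and a comparison with the unswitched trajectory.

In this paper we replace these stages by two short steps. First, the common Lyapunov function has a bounded exponential moment at decision times. Second, when cost is measured against the value function of the primary controller, primary steps contribute zero in expectation. Only the fallback periods remain, and each is controlled by its initial state.

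For a system started at rest, under the stability and dwell-time assumptions of [LM], we obtain the following:

1. The loss obeys an explicit bound of order $\min\{1,te^{-\gamma M^2}\}$ for all $M>0$ (Theorem 5 and Corollary 6).
2. This bound implies Theorem 9 of [LM]. For large $M$ it is smaller by a factor that tends to zero uniformly in $t$ (Corollary 7).

The complete proof is in Appendices B–D and uses no result of [LM]. We also give a short proof of their safety bound.

### Related works

**Switched control systems.** Supervised fallback appears in the Simplex architecture (Seto et al., 1998). Wintz et al. (2022) use it to exploit uncertified controllers for nonlinear plants. The closest works are [LM] and its state-feedback predecessors (Lu and Mo, 2022a,b). All three combine a fourth moment, a tail bound and a trajectory comparison, and we know of no other proof of their efficiency bounds. We take from them the strategy, the dwell-time condition, and the grouping of each fallback period into one block.

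**Adaptive control.** Wang and Janson (2021) and Lu and Mo (2023) use fallback within adaptive LQR. There the threshold grows with time and switching eventually stops. Here the threshold is fixed, so switching affects the average cost.

**Drift and value-function arguments.** Both of our tools are standard, and our contribution is to apply them together to this problem. Bounding exponential moments through a drift condition is classical (Hajek, 1982). Related estimates for contractive recursions are given by Chen et al. (2023) and Liu et al. (2024). Telescoping a value function is the performance-difference argument of Kakade and Langford (2002), used for LQR by Fazel et al. (2018). See also Glynn and Zeevi (2008) for drift bounds on stationary expectations.

### Outline

Section 2 recalls the setting. Section 3 states the results and compares them with [LM]. Section 4 examines their sharpness, and Section 5 concludes. The proofs are in the appendices.

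### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_S^2=v^\top Sv$ for $S\succeq0$. For symmetric $S$ and $P\succ0$, let $\|S\|_P=\|P^{-1/2}SP^{-1/2}\|$, so that $|v^\top Sv|\le\|S\|_P\|v\|_P^2$. A matrix is stable if its spectral radius is below one. Finally, $a^+=\max\{a,0\}$, and $\mathbf 1_E$ is the indicator of $E$.

## 2. Problem Formulation and Control Strategy

The plant is
$$
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),
$$
where all the vectors $w(k)\sim\mathcal N(0,\Sigma_w)$ and $v(k)\sim\mathcal N(0,\Sigma_v)$ are independent, and $\Sigma_w,\Sigma_v\succ0$. Given $Q,R\succ0$, the linear-quadratic (LQ) cost is
$$
J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,\ell(k),\qquad \ell(k)=\|x(k)\|_Q^2+\|u(k)\|_R^2 .
$$
The fallback controller ($a=0$) and the primary controller ($a=1$) are both driven by the input actually applied:
$$
z_a(k+1)=A_az_a(k)+B_au(k)+L_ay(k),\qquad u_a(k)=K_az_a(k).
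$$
As in the proofs of [LM], all states start at zero. Write
$$
\mathcal A_a=\begin{bmatrix}A&BK_a\\L_aC&A_a+B_aK_a\end{bmatrix}.
$$

**Assumption 1.** $\mathcal A_0$ and $A_0$ are stable.

Fix $M>0$ and an integer $t\ge1$. Algorithm 1 of [LM] acts at *decision times* $0=i(0)<i(1)<\cdots$. Define the trigger event
$$
S_j=\{\|u_1(i(j))-u_0(i(j))\|\ge M\}.
$$

- Off $S_j$, the supervisor applies $u_1$ for one step, and $i(j+1)=i(j)+1$.
- On $S_j$, it applies $u_0$ for $t$ steps, and $i(j+1)=i(j)+t$.

The steps $i(j),\dots,i(j+1)-1$ form *block* $j$.

## 3. Theoretical Results

### 3.1 Upper bound on the LQ cost

Let $P_0\succ0$ solve $P_0=\mathcal A_0^\top P_0\mathcal A_0+\operatorname{diag}(Q,K_0^\top RK_0+I)$. Choose $\rho_0\in(0,1)$ with $\mathcal A_0^\top P_0\mathcal A_0\preceq\rho_0P_0$, and put $\bar B=[B^\top\ B_0^\top]^\top$.

**Theorem 2.** *Under Assumption 1, for every primary controller and all $M,t$,*
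$$
J\le\frac{4(1+\rho_0)}{(1-\rho_0)^2}\,b+2\|R\|M^2,
$$
*where $b=M^2\|\bar B\|^2\|P_0\|+\operatorname{tr}\big(\operatorname{diag}(\Sigma_w,L_0\Sigma_vL_0^\top)P_0\big)$.*

This is Theorem 4 of [LM], with 4 in place of 8. It is not used below.

### 3.2 Upper bound on the performance loss

**Assumption 3.** $\mathcal A_1$ and $A_1$ are stable.

Stack the states as $\mathscr X=(x,z_0,z_1)\in\mathbb R^N$. Stack the noises as $\mathscr W=(w,L_0v,L_1v)$, with covariance $\Sigma$. Put $\mathscr K_0=[0\ K_0\ 0]$ and $\mathscr K_1=[0\ 0\ K_1]$. While controller $a$ is applied,
$$
\mathscr X(k+1)=\mathscr A_a\mathscr X(k)+\mathscr W(k),\qquad \ell(k)=\|\mathscr X(k)\|_{\mathscr Q_a}^2,
$$
where
$$
\mathscr A_a=\begin{bmatrix}A&0&0\\L_0C&A_0&0\\L_1C&0&A_1\end{bmatrix}+\begin{bmatrix}B\\B_0\\B_1\end{bmatrix}\mathscr K_a,\qquad
\mathscr Q_a=\operatorname{diag}(Q,0,0)+\mathscr K_a^\top R\mathscr K_a .
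$$
(The corresponding displays in [LM] interchange $B_0$ and $B_1$ in one block each.) Up to a permutation, $\mathscr A_a$ is block triangular with diagonal blocks $\mathcal A_a$ and $A_{1-a}$, so it is stable. We may therefore define
$$
H_a=\sum_{s\ge0}(\mathscr A_a^s)^\top\mathscr Q_a\mathscr A_a^s,\qquad
\tilde\Sigma=\sum_{s\ge0}\mathscr A_0^s\Sigma(\mathscr A_0^s)^\top .
$$
If $J_a$ denotes the cost of using controller $a$ alone, then
$$
H_1=\mathscr Q_1+\mathscr A_1^\top H_1\mathscr A_1,\qquad J_1=\operatorname{tr}(H_1\Sigma),\qquad J_0=\operatorname{tr}(\mathscr Q_0\tilde\Sigma).\tag{1}
$$

The dwell-time condition of [LM] is that, for some $P\succ0$ and $\rho\in(0,1)$,
$$
\mathscr A_1^\top P\mathscr A_1\prec\rho P,\qquad(\mathscr A_0^t)^\top P\mathscr A_0^t\prec\rho P.\tag{2}
$$
We fix $P,\rho$ satisfying the first inequality. The second then holds for all large $t$.

Let $\mathcal K=\|\mathscr K_1-\mathscr K_0\|$. We assume $\mathcal K>0$, since otherwise both inputs vanish and $J=J_1$. Set
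$$
Y_j=\mathscr X(i(j)),\qquad V_j=\|Y_j\|_P^2,\qquad \tau=\operatorname{tr}(P\tilde\Sigma),\qquad\sigma=\|P^{1/2}\tilde\Sigma P^{1/2}\|.
$$

**Lemma 4.** *Suppose that Assumptions 1 and 3 and condition (2) hold, and let $0<\lambda<(1-\rho)/(2\sigma)$. Then for every $j$,*
$$
\mathbb E\,e^{\lambda V_j}\le\Phi:=\exp\Big(\frac{\lambda\tau}{1-\rho-2\lambda\sigma}\Big).
$$

This is the only lemma that the main theorem needs.

**Theorem 5.** *Under the hypotheses of Lemma 4, for every $M>0$,*
$$
J-J_1\le(J_0-J_1)^+\min\{1,t\varepsilon\}+h\,(\mu+\tau+\lambda^{-1})\,\varepsilon,\tag{3}
$$
*where*
$$
\mu=\frac{M^2}{\mathcal K^2\|P^{-1}\|},\qquad\varepsilon=\Phi e^{-\lambda\mu},\qquad h=\|H_0\|_P+\|H_1\|_P .
$$

Here $\varepsilon$ bounds the probability of a trigger. The first term of (3) pays for the fraction of time spent in fallback, and the second for the transients.

**Corollary 6.** *Under Assumptions 1 and 3, let*
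$$
0<\gamma<\gamma_*:=\frac{1-\rho}{2\sigma\|P^{-1}\|\mathcal K^2}.
$$
*There is a constant $C_\gamma$ such that, for all $M>0$ and all $t$ satisfying (2),*
$$
J-J_1\le C_\gamma\min\{1,te^{-\gamma M^2}\}.\tag{4}
$$

### 3.3 The bound of Lu and Mo

Let $a_0=8N\|\tilde\Sigma\|\|P\|\|P^{-1}\|/(1-\rho^{1/4})$. Theorem 9 of [LM] states that, if (2) holds and $M\ge a_0\mathcal K$ is large enough, then
$$
J-J_1\le2c_1c_2\,\mathcal G+(c_2^2+\|\Delta\|_\Pi)\,\mathcal G^2.\tag{5}
$$
Here $\Delta=\mathscr Q_0-\mathscr Q_1$, the constants $c_1,c_2\ge0$ do not depend on $M$ or $t$, and
$$
\begin{aligned}
\mathcal G^4&=8\big(\mathcal Q\|\Pi\|_P^2+(N^2+2N)\|\tilde\Sigma^{1/2}\Pi\tilde\Sigma^{1/2}\|^2\big)\,t\,\mathcal E,\\
\mathcal Q&=\frac{6\rho\tau^2+(1-\rho)(N^2+2N)\|P\|^2\|\tilde\Sigma\|^2}{(1-\rho)(1-\rho^2)},\\
\mathcal E&=\frac{4N}{\rho^{-1/2}-1}\,e^{-cM^2},\qquad
c=\frac{(1-\rho^{1/4})^2}{2N\|\tilde\Sigma\|\|P\|\|P^{-1}\|\mathcal K^2}.
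\end{aligned}
$$
In [LM] the weight $\Pi$ is written $P_0$, although it must act on $\mathbb R^N$ and $P_0$ acts only on $(x,z_0)$. We allow every $N\times N$ matrix $\Pi\succ0$ and all $c_1,c_2\ge0$.

**Corollary 7.** *Under Assumptions 1 and 3, the following hold uniformly over $t$ satisfying (2).*

1. *As $M\to\infty$, $(J-J_1)^+=o(\mathcal G^2)$. In particular, (5) holds for all $M\ge M_0$, with $M_0$ independent of $t$.*
2. *If $\rho\ge1/4$ or $N\ge4$, then $(J-J_1)^+=\mathcal O(t^{1/4}e^{-cM^2})$.*

Item 1 contains the main theorem of [LM]. Item 2 is the rate in their Corollary 10; inequality (5) alone gives only the exponent $c/4$. Their proof of Lemma 7 assumes $\rho>1/4$, and Section 4 shows that item 2 needs some such restriction.

One may also read "large enough" as requiring nothing beyond $M\ge a_0\mathcal K$. The exact constants then matter, and we use the conventions on which the proofs in [LM] rely. These are $\rho\ge1/4$, $\mathscr A_0^\top\Pi\mathscr A_0\preceq\Pi$, and
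$$
c_1=\Big(\frac{\|\mathscr Q_1\|_P\operatorname{tr}(\Sigma P)}{1-\rho}\Big)^{1/2},\qquad
c_2=\|\mathscr Q_1+I\|_\Pi^{1/2}\,|\mathscr A_0-\mathscr A_1|\sum_{s\ge0}|\mathscr A_1^s|,
$$
where $|\cdot|$ is the operator norm induced by the vector norm $\|\cdot\|_{\mathscr Q_1+I}$. The square roots on $\|\mathscr Q_1\|_P$ and $\|\mathscr Q_1+I\|_\Pi$ are not printed in [LM], but the proof there uses these quantities as ratios of vector norms. Lemma 4 covers this reading as well.

**Proposition 8.** *Under Assumptions 1 and 3, condition (2) and the conventions just listed, (5) holds for every $M>0$.*

## 4. Example

Take the plant and both controllers to be scalar, so that $N=3$. Let $Q=R=\Sigma_w=\Sigma_v=1$, $A=0$ and $B=C=\delta\in(0,1/2)$. Let all primary parameters vanish, and let $A_0=B_0=0$ and $L_0=K_0=1$. Then
$$
J_1=\mathcal K=1,\qquad\|\mathscr A_0\|=\|\mathscr A_1\|=\delta,\qquad\tilde\Sigma=\frac{\operatorname{diag}(1,1,0)}{1-\delta^2}.
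$$
Condition (2) holds for every $t$ with $P=I$ and $\rho=2\delta^2$.

Let $M\ge1$ and $q=\mathbb P(|g|\ge M)$, where $g\sim\mathcal N(0,1)$. The trajectory up to time $k-1$ determines whether $k$ is a decision time. Given this trajectory, $z_0(k)$ is Gaussian with variance one. Hence each decision after the first triggers with conditional probability at least $q$.

Suppose that $d_T$ decisions and $\nu_T$ triggers occur before time $T$. Then $\mathbb E\nu_T\ge q(\mathbb Ed_T-1)$ and $T\le d_T+t\nu_T$, so $\mathbb E\nu_T\ge(T-1)q/(1+tq)$. Each fallback block has conditional expected input cost at least $t$, and $\mathbb Ex(k)^2\ge1$ for $k\ge1$. Therefore
$$
J-J_1\ge\frac{tq}{1+tq}\ge\frac12\min\{1,tq\}.\tag{6}
$$

We have $q=e^{-(1/2+o(1))M^2}$ as $M\to\infty$. As $\delta\to0$, we have $\gamma_*\to1/2$, $c\to1/6$ and $a_0\to24$. There are three consequences.

- **Sharpness.** The lower bound (6) has the same form as (4). Corollary 6 becomes false if $\gamma_*$ is multiplied by any fixed number greater than one.
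- **The restriction in Corollary 7(2).** Choose $\delta$ so that $c>1/8$, and let $t=\lceil1/q\rceil$. Then $J-J_1\ge1/2$, while $t^{1/4}e^{-cM^2}\to0$ as $M\to\infty$.
- **The restriction on $\rho$ in Proposition 8.** Fix $M=25$, $t=1$ and $\Pi=I$, and let $\delta\to0$. Eventually $M\ge a_0\mathcal K$. However, $\mathcal E$ and the right side of (5) tend to zero, while (6) is unchanged.

## 5. Conclusion

The efficiency theorem of Lu and Mo follows from an exponential moment at decision times and a telescoping sum over blocks. Under their stability and dwell-time assumptions, the same argument bounds the loss at every threshold and removes the explicit factor $1/N$ from the exponent. It would be interesting to extend it to primary controllers that are updated online.

## References

Chen, Z., Maguluri, S.T., and Zubeldia, M. (2023). Concentration of contractive stochastic approximation: Additive and multiplicative noise. arXiv:2303.15740.

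Fazel, M., Ge, R., Kakade, S., and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 1467–1476.

Glynn, P.W. and Zeevi, A. (2008). Bounding stationary expectations of Markov processes. *IMS Collections*, 4, 195–214.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 502–525.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*, 267–274.

Liu, Z., Jafarpour, S., and Chen, Y. (2024). Probabilistic reachability of discrete-time nonlinear stochastic systems. arXiv:2409.09334.

Lu, Y. and Mo, Y. (2022a). Ensuring the safety of uncertified linear state-feedback controllers via switching. *IEEE CDC*, 14–19. arXiv:2205.08817.

Lu, Y. and Mo, Y. (2022b). Safe and efficient switching mechanism design for uncertified linear controller. arXiv:2210.14595.

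[LM] Lu, Y. and Mo, Y. (2022c). Safe and efficient switching controller design for partially observed linear-Gaussian systems. arXiv:2212.04140.

Lu, Y. and Mo, Y. (2023). Almost surely $\sqrt T$ regret bound for adaptive LQR. arXiv:2301.05537.

Seto, D., Krogh, B., Sha, L., and Chutinan, A. (1998). The Simplex architecture for safe online control system upgrades. *ACC*, 3504–3508.

Wang, F. and Janson, L. (2021). Exact asymptotics for linear quadratic adaptive control. *Journal of Machine Learning Research*, 22(265), 1–112.

Wintz, P.K., Sanfelice, R.G., and Hespanha, J.P. (2022). Global asymptotic stability of nonlinear systems while exploiting properties of uncertified feedback controllers via opportunistic switching. *ACC*, 1549–1554.

## Appendix A. Proof of Theorem 2

The vector $\chi=(x,z_0)$ satisfies $\chi(k+1)=\mathcal A_0\chi(k)+d(k)$, where $d=\bar B(u-u_0)+(w,L_0v)$. Always $\|u-u_0\|\le M$, and the current noise is centered and independent of $u-u_0$. Hence $\mathbb E\|d(k)\|_{P_0}^2\le b$.

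By Minkowski's inequality, $r_k=(\mathbb E\|\chi(k)\|_{P_0}^2)^{1/2}$ satisfies $r_{k+1}\le\sqrt{\rho_0}\,r_k+\sqrt b$. Thus
$$
r_k^2\le\frac{b}{(1-\sqrt{\rho_0})^2}\le\frac{2(1+\rho_0)b}{(1-\rho_0)^2}.
$$
Finally, $\ell\le\|x\|_Q^2+2\|u_0\|_R^2+2\|R\|M^2\le2\|\chi\|_{P_0}^2+2\|R\|M^2$. ∎

## Appendix B. Proof of Lemma 4

Let $\mathbb E_j$ denote expectation given the noise before time $i(j)$. This history determines $i(j)$, $Y_j$ and $S_j$. Since $i(j)$ is a bounded stopping time, the subsequent noise is independent of this history and keeps its law.

Conditionally, $Y_{j+1}$ is therefore Gaussian, with mean $\mathscr A_1Y_j$ or $\mathscr A_0^tY_j$ and covariance at most $\tilde\Sigma$. By (2),
$$
\mathbb E_jV_{j+1}\le\rho V_j+\tau.\tag{B.1}
$$

Put $\beta=1-2\lambda\sigma>\rho$. For a scalar $\zeta\sim\mathcal N(m,s)$ with variance $s\le\sigma$, completing the square gives
$$
\mathbb Ee^{\lambda\zeta^2}=\frac{1}{\sqrt{1-2\lambda s}}\exp\Big(\frac{\lambda m^2}{1-2\lambda s}\Big)\le\exp\Big(\frac{\lambda\,\mathbb E\zeta^2}{\beta}\Big),
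$$
where the inequality uses $-\log(1-y)\le y/(1-y)$.

Apply this to the coordinates of $P^{1/2}Y_{j+1}$ in an orthonormal eigenbasis of its conditional covariance. They are conditionally independent, with variances at most $\sigma$. Multiplying the bounds and using (B.1) gives $\mathbb E_je^{\lambda V_{j+1}}\le e^{\lambda(\rho V_j+\tau)/\beta}$. Since $\rho/\beta<1$, Jensen's inequality yields
$$
\mathbb Ee^{\lambda V_{j+1}}\le e^{\lambda\tau/\beta}\big(\mathbb Ee^{\lambda V_j}\big)^{\rho/\beta}.
$$
The claim follows by induction, because $V_0=0$ and $e^{\lambda\tau/\beta}\Phi^{\rho/\beta}=\Phi$. ∎

## Appendix C. Proof of Theorem 5

*Triggers.* On $S_j$ we have $M^2\le\mathcal K^2\|Y_j\|^2\le\mathcal K^2\|P^{-1}\|V_j$, that is, $V_j\ge\mu$. On this event both $1$ and $\lambda(V_j-\mu)$ are at most $e^{\lambda(V_j-\mu)}$. Lemma 4 then gives
$$
\mathbb P(S_j)\le\varepsilon,\qquad\mathbb E\big[(V_j+\tau)\mathbf 1_{S_j}\big]\le(\mu+\tau+\lambda^{-1})\varepsilon.\tag{C.1}
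$$

*One block.* Define the excess cost of block $j$ by
$$
D_j=\sum_{k=i(j)}^{i(j+1)-1}\big(\ell(k)-J_1\big)+\|Y_{j+1}\|_{H_1}^2-\|Y_j\|_{H_1}^2 .
$$
Off $S_j$, (1) gives $\mathbb E_jD_j=0$.

On $S_j$, for $0\le s<t$, the state $\mathscr X(i(j)+s)$ has conditional mean $\mathscr A_0^sY_j$ and covariance at most $\tilde\Sigma$. The conditional expected cost of the block is thus at most $\|Y_j\|_{H_0}^2+tJ_0$. Moreover, (B.1) gives $\mathbb E_j\|Y_{j+1}\|_{H_1}^2\le\|H_1\|_P(V_j+\tau)$. In both cases,
$$
\mathbb E_jD_j\le\big[t(J_0-J_1)^++h(V_j+\tau)\big]\mathbf 1_{S_j}.\tag{C.2}
$$

*Summation.* The blocks that start before time $T$ have indices $j<T$. They cover $[0,T)$ and have total length at most $T+t$. Since $\ell\ge0$ and $Y_0=0$, telescoping gives
$$
\sum_{k<T}\ell(k)-(T+t)J_1\le\sum_{j<T}D_j\mathbf 1_{\{i(j)<T\}}.
$$
Let $\nu_T$ count the fallback blocks among them. The event $\{i(j)<T\}$ is known at time $i(j)$, so (C.2) and (C.1) imply
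$$
\sum_{k<T}\mathbb E\ell(k)-(T+t)J_1\le(J_0-J_1)^+\,t\,\mathbb E\nu_T+Th(\mu+\tau+\lambda^{-1})\varepsilon .
$$
We have $t\nu_T\le T+t$ by the length bound, and $\mathbb E\nu_T\le T\varepsilon$ by (C.1). Dividing by $T$ and letting $T\to\infty$ proves (3). ∎

## Appendix D. Proofs of Corollaries 6 and 7

*Corollary 6.* Choose $\lambda<(1-\rho)/(2\sigma)$ with $\gamma':=\lambda/(\mathcal K^2\|P^{-1}\|)>\gamma$. Then $\varepsilon=\Phi e^{-\gamma'M^2}$, so the first term of (3) has the required form. The second is a constant times at most $(1+M^2)e^{-\gamma'M^2}$. It is therefore bounded by a constant times $e^{-\gamma M^2}\le\min\{1,te^{-\gamma M^2}\}$. ∎

*Corollary 7.* Since $\sigma\le\|\tilde\Sigma\|\|P\|$, we have $\gamma_*\ge N\theta c$, where
$$
\theta=\frac{1-\rho}{(1-\rho^{1/4})^2}=\frac{(1+\rho^{1/4})(1+\rho^{1/2})}{1-\rho^{1/4}}.
$$
Always $\theta>1$, and $\theta>8$ when $\rho\ge1/4$.

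For item 1, take $\gamma\in(c,\gamma_*)$. Using $\min\{1,y\}\le y^{1/2}$ in (4) gives $J-J_1\le C_\gamma t^{1/2}e^{-\gamma M^2/2}$. On the other hand, $\mathcal G^2$ is a positive constant times $t^{1/2}e^{-cM^2/2}$. The ratio tends to zero uniformly in $t$. Since $\mathcal K>0$ and $R\succ0$ force $\Delta\ne0$, the term $\|\Delta\|_\Pi\mathcal G^2$ of (5) alone eventually exceeds $J-J_1$.

For item 2, we have $N\theta>4$. Take $\gamma=4c$ and use $\min\{1,y\}\le y^{1/4}$. ∎

## Appendix E. Proof of Proposition 8

This appendix only matches the constants of [LM] at small thresholds. Its first step is their trajectory comparison, averaged over time.

Let $f(k)=\|\mathscr X(k)\|_\Pi$ during fallback and $f(k)=0$ otherwise. Put $G^2=\limsup_T T^{-1}\sum_{k<T}\mathbb Ef(k)^2$. If $\check{\mathscr X}$ is the unswitched trajectory driven by the same noise, variation of constants gives
$$
\|\mathscr X(k)\|_{\mathscr Q_1}\le\|\check{\mathscr X}(k)\|_{\mathscr Q_1}+\|\mathscr Q_1+I\|_\Pi^{1/2}|\mathscr A_0-\mathscr A_1|\sum_{s<k}|\mathscr A_1^s|\,f(k-1-s).
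$$
Also $\ell\le\|\mathscr X\|_{\mathscr Q_1}^2+\|\Delta\|_\Pi f^2$. Minkowski's inequality, in time and probability together, yields
$$
J\le(\sqrt{J_1}+c_2G)^2+\|\Delta\|_\Pi G^2.
$$
By (2), $H_1\preceq\|\mathscr Q_1\|_PP/(1-\rho)$, so $J_1\le c_1^2$. It remains to prove $G\le\mathcal G$.

If block $j$ is a fallback block, the conditional mean of $f^2$ at each of its steps is at most
$$
Z_j=\|\Pi\|_PV_j+N\|\tilde\Sigma^{1/2}\Pi\tilde\Sigma^{1/2}\|.
$$
By Cauchy–Schwarz,
$$
\sum_{k<T}\mathbb Ef(k)^2\le t\,\mathbb E\sum_{j<T}Z_j\mathbf 1_{S_j}\mathbf 1_{\{i(j)<T\}}\le(t\,\mathbb E\nu_T)^{1/2}\Big(t\sum_{j<T}\mathbb E[Z_j^2\mathbf 1_{S_j}]\Big)^{1/2}.
$$
Since $t\nu_T\le T+t$, it follows that $G^4\le t\sup_j\mathbb E[Z_j^2\mathbf 1_{S_j}]$.

Apply Lemma 4 with $\lambda=(1-\rho)/(4\tau)$. From $\sigma\le\tau\le N\|\tilde\Sigma\|\|P\|$, $\rho\ge1/4$ and $N\ge2$, we get
$$
\Phi\le\sqrt e,\qquad\lambda\mu\ge\tfrac12\theta cM^2\ge4cM^2,\qquad\lambda^{-2}\le16\mathcal Q,\qquad\mathcal E\ge4Ne^{-cM^2}\ge4\Phi e^{-cM^2}.
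$$
Hence $\mathbb P(S_j)\le\mathcal E$. For $y\ge0$ we have $y\le e^{y/e}$, and so $y^2\le e^{3y/4}$. Since $V_j\ge\mu$ on $S_j$,
$$
\mathbb E[V_j^2\mathbf 1_{S_j}]\le\lambda^{-2}\Phi e^{-\lambda\mu/4}\le4\mathcal Q\mathcal E .
$$
Therefore
$$
G^4\le2t\big(4\mathcal Q\|\Pi\|_P^2+N^2\|\tilde\Sigma^{1/2}\Pi\tilde\Sigma^{1/2}\|^2\big)\mathcal E\le\mathcal G^4 .\qquad∎
$$
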